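# An Easy–Hard–Easy Pattern for Correlated Knapsack Instances under Subset Sum and Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the difficulty of random knapsack instances depends on the correlation between profits and weights. Beier and Vöcking solved δ-correlated instances with about $N$ items and real data in expected time $(N/\delta)\,\mathrm{polylog}(N/\delta)$. This agrees with the common view that stronger correlation gives harder instances.

We analyze the integer version of their model. Weights are uniform in $\{1,\dots,R\}$, profits differ from weights by uniform noise in $\{-D,\dots,D\}$, and the capacity is uniformly random. We assume $N^3\le R\le\exp(N^{1/3})$ and $D=o(R)$, and put $\delta=(D+1)/R$ and $\rho=N/((D+1)\ln^2R)$.

If $\rho\to0$, then with high probability the integrality gap diverges and the optimum is found in time $(N/\delta)^{1+o(1)}$. If $\rho\to\infty$, then with high probability the optimum equals the rounded LP bound, and a new core algorithm finds it in time $O(N)+R^{O(1/\log\rho)}$. Both running times are optimal up to a constant factor in the exponent, provided the same holds for Wagner's subset sum algorithm. For $\rho\to0$ we also derive hardness from subset sum at density $1/2$ and, with a small loss, from worst-case lattice problems. Under any one of these assumptions, increasing the correlation first makes the problem hard and then makes it easy again.

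## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n$ items with weights $w_i$ and profits $p_i$, and a capacity $B$. The task is to

$$\text{maximize }\sum_{i\in[n]}p_ix_i\quad\text{subject to}\quad\sum_{i\in[n]}w_ix_i\le B,\qquad x\in\{0,1\}^n .$$

We consider *weakly correlated* random instances. The number $n$ is Poisson with integer mean $N$. The weights are uniform in $[R]=\{1,\dots,R\}$, and $p_i=w_i+d_i$, where the *noise* $d_i$ is uniform in $\{-D,\dots,D\}$. These choices are independent. The capacity is uniform in $\{0,\dots,W-1\}$, where $W=\sum_iw_i$.

This is the δ-correlated model of Beier and Vöcking [3] with two changes: the data are integers, and the capacity is spread over its whole range. Both changes follow the benchmark generators [22]. Throughout the paper we assume

$$N^3\le R\le \exp(N^{1/3}),\qquad 0\le D=o(R), \tag{1}$$

and we write

$$\delta=\frac{D+1}{R},\qquad L=\ln\frac N\delta,\qquad \rho=\frac{N}{(D+1)\ln^2R}.$$

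An event holds *with high probability* (whp) if its probability tends to 1 as $N\to\infty$. Running times count arithmetic operations on integers of $O(\log R)$ bits, and $\log$ has base 2.

The most successful knapsack codes are *core algorithms* [2, 19]. They start from the fractional optimum and exchange a few items. Their analysis began with Lueker's bound on the integrality gap [16] and the algorithm of Goldberg and Marchetti-Spaccamela [12]. Beier and Vöcking [3] obtained the expected running time $(N/\delta)\,\mathrm{polylog}(N/\delta)$. Later work extended gap bounds and polynomial running times to branch-and-bound and to other random integer programs [5, 8]. For integer data there are worst-case algorithms with running time $\tilde O(n+R^2)$ [7, 14], and recently with subquadratic dependence on $R$ [25].

These are all upper bounds. They leave open whether correlation makes the problem hard or merely defeats particular algorithms. Pisinger [22] studied experimentally where the hard instances lie and showed that the range $R$ matters a great deal.

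More is known when there is no separate objective function. Random number partitioning has a threshold for the existence of perfect solutions [4]. Dense random partitioning and subset sum instances are handled by differencing and by generalized birthday algorithms [9, 15, 17, 21, 24]. Following Ajtai [1], hardness under worst-case lattice assumptions has been proved for $k$-SUM [6] and for number partitioning [23].

**Our contribution.** We determine the tradeoff between correlation and running time on the whole range (1), up to a constant factor in the exponent. The upper bounds are unconditional and hold whp. The lower bounds apply to all algorithms and are conditional.

- For $\rho\to\infty$, the optimum equals the rounded LP bound and is found in time $O(N)+R^{O(1/\log\rho)}$ (Theorem 5). To our knowledge, all earlier bounds for $D\ge1$ grow at least like a fixed power of $R$.
- For $\rho\to0$, the integrality gap diverges and time $(N/\delta)^{1+o(1)}$ suffices. Time $O((N/\delta)^2)$ suffices for every $\rho$ (Theorem 9).
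- If Wagner's tradeoff for dense subset sum is optimal up to a constant in the exponent, then time $(N/\delta)^{\Omega(1/\log(2+\rho))}$ is necessary (Theorem 10a). This matches both upper bounds.
- For $\rho\to0$, time $(N/\delta)^{\Omega(1)}$ is also necessary if random subset sum at density $1/2$ is exponentially hard. Exponential worst-case hardness of lattice approximation gives $(N/\delta)^{\Omega(1/\log L)}$ (Theorem 10b, c).

So, under either subset sum hypothesis, the polynomial growth in $1/\delta$ found in [3] is inherent. It stops when the noise falls to about $N/\ln^2R$, and beyond that point the instances become easier. Our algorithm also solves *strongly correlated* instances, $p_i=w_i+C$ with $C\ge 0$, which are traditionally ranked as harder than weakly correlated ones (Corollary 6). For $R=N^{\sqrt{\log N}}$ the results read as follows.

| Instances | Running time |
|---|---|
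| $D=R/\log N$ | $N^{1+o(1)}$ whp |
| $D=N$ | superpolynomial, under any one of the three hypotheses |
| $D\le N^{0.99}$ | $O(N)$ whp |
| strongly correlated | $O(N)$ whp |

Our constants are large, and we make no claim about practical speed or about expected running times.

**Outline.** Section 2 collects the tools. Section 3 presents the algorithm for small noise. Section 4 analyzes the integrality gap for large noise. Section 5 proves the lower bounds.

## 2 Tools and Techniques

### 2.1 The break solution and the loss

Sort the items by non-increasing ratio $p_i/w_i$. Ties are broken by the input order, which we model by independent uniform *tags* in $[0,1]$. The longest prefix that fits is the *break solution* $\bar x$, and the next item $b$ is the *break item*. Both can be found in linear time [2]. Put

$$r=B-w(\bar x),\qquad \theta=d_b/w_b,\qquad \mathrm{loss}(i)=|d_i-\theta w_i| .$$

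Let $\sigma_i=-1$ for the items in $\bar x$ and $\sigma_i=1$ for all others. We describe a solution by its *flip set* $X$, the set of items on which it differs from $\bar x$. Let $S(X)=\sum_{i\in X}\sigma_iw_i$. The solution is feasible if its *slack* $r-S(X)$ is nonnegative.

Suppose $\theta>-1$, which holds whp by Lemma 1 below. The fractional optimum is then $\mathrm{LP}=p(\bar x)+(1+\theta)r$, and the identity of [12] becomes

$$\mathrm{LP}-\mathrm{profit}(X)=(1+\theta)\,(r-S(X))+\sum_{i\in X}\mathrm{loss}(i). \tag{2}$$

The *integrality gap* is $\Gamma=\mathrm{LP}-\mathrm{OPT}$.

### 2.2 Conditioning on the break item

Much of the technical work in [3] concerns the dependence between the break item and the items near it. A random capacity removes this dependence.

**Lemma 1.** *The joint distribution of the break item, $r$, and the other items is within total variation distance $o(1)$ of the following one. The pair $(w_b,r)$ is uniform subject to $0\le r<w_b\le R$. The noise and tag of $b$ are uniform. The other items are a fresh sample of $\mathrm{Poisson}(N)$ items. All these parts are independent.*

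*Proof.* Given the items, the $W$ possible capacities correspond bijectively to the pairs $(b,r)$ with $0\le r<w_b$. By the Mecke formula for Poisson processes, the true distribution on nonempty instances has density $N(R+1)/(2W)$ with respect to the stated one. Under the stated distribution this density tends to 1 in probability. □

From now on we use the distribution of Lemma 1. The proof does not depend on the rule by which the items are sorted.

### 2.3 Hitting a large set

The next lemma is a second moment argument in the style of Lueker [16]. A *box* is a set $Q=\prod_j\{0,\dots,q_j-1\}$ in dimension one or two, where each $q_j$ is 1 or even.

**Lemma 2.** *Fix $m\ge1$. Let $A$ be a nonempty set of integer vectors $z$ with $|z_j|\le m\lfloor q_j/2\rfloor$ for all $j$. Take $2m$ pools, each of $k$ independent uniform points of $Q$. With probability $1-O\big(1/k+|Q|/(k^{2m}|A|)\big)$, one can pick a point $v_i$ from each pool so that $v_1-v_2+\dots+v_{2m-1}-v_{2m}\in A$.*

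*Proof.* Consider a coordinate with even side $q$. The difference of two uniform values equals any given $y$ with $|y|\le3q/4$ with probability at least $1/(4q)$. An integer $z$ with $|z|\le mq/2$ is a sum of $m$ integers of absolute value at most $q/2$. Change each of the first $m-1$ terms by at most $q/(4m)$ and compensate in the last term. This gives at least $(q/4m)^{m-1}$ representations, so the alternating sum equals $z$ with probability $\Omega(1/q)$.

Hence a fixed selection succeeds with probability $P=\Omega(|A|/|Q|)$. Disjoint selections are independent. Two distinct selections both succeed with probability at most $P|A|/|Q|=O(P^2)$, and at most a fraction $2m/k$ of all pairs share a point. Chebyshev's inequality bounds the failure probability by $O(1/k)+1/(k^{2m}P)$. □

### 2.4 Dense subset sum and Wagner's algorithm

The following is Wagner's algorithm [24], with lists generated by random subset sums as in [17]. We include a proof of the form that we need.

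**Lemma 3.** *Let $G=\mathbb Z_{q_1}\times\mathbb Z_{q_2}$, where $q_1,q_2$ are powers of two and $|G|\le2^\ell$. Let $H$ be an integer with $10\le H\le\ell/10$. Given a target in $G$ and $3\ell2^H$ pairs of independent uniform elements, a randomized algorithm selects one element from each pair so that the selection sums to the target. It takes time $O(\ell^24^H2^{\ell/H})$ and fails with probability $o(1)$ as $\ell\to\infty$, uniformly over the target.*

*Proof.* Split the pairs into $2^H$ blocks of $3\ell$ pairs. For each block, list the sums of $J=100\ell\,2^{\lceil\ell/H\rceil+H}$ independent random selections. Subtract the target from every entry of the first list.

Two distinct selections from a block have equal sums with probability $1/|G|$. By the leftover hash lemma (see [13]), the distribution of one entry given its block has expected distance at most $2^{-\ell}$ from uniform. Since $2^HJ=o(2^\ell)$, we may assume that all entries are independent and uniform.

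Fix subgroups $G=G_0\supseteq\dots\supseteq G_H=\{0\}$ with consecutive indices at most $2^{\lceil\ell/H\rceil}$. In round $i=0,\dots,H-1$ we have $2^{H-i}$ lists, each of $J/2^i$ independent uniform elements of $G_i$, and we merge them in pairs.

The expected number of entries of a list in a coset of $G_{i+1}$ is at least $200\ell$. The actual number is at least half the expectation, except with probability $e^{-25\ell}$. Keep exactly that many entries in each coset, and match them one to one with those in the opposite coset of the partner list. Given the cosets of all entries, the resulting sums are independent and uniform in $G_{i+1}$.

By a union bound, all rounds succeed with probability $1-o(1)$. Any entry of the final list is a solution. □

## 3 Algorithm ExactFill: Attaining the Rounded LP Bound

Profits are integers, so any solution of value $\lfloor\mathrm{LP}\rfloor$ is optimal. We may therefore spend the fractional part of LP on losses. For $D\ge 1$, roughly $N/D$ items have loss below 1, so the cheapest $\sqrt{N/D}$ items can be exchanged together. Filling the knapsack exactly is a condition on $\log R$ bits. This suggests a subset sum problem with $\sqrt\rho$ items per bit, to which Wagner's algorithm should apply.

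Two obstacles remain. The weights of the cheap items are far from uniform, because they cluster around the multiples of $1/\theta$. Also, Lemma 3 solves congruences, whereas we need equations. A shear of the $(w,d)$-plane will turn a region of cheap items into a box, which removes the first obstacle. The next lemma removes the second.

**Lemma 4.** *Let $Q$ be a two-dimensional box with center $\mu$, whose sides $q_1,q_2$ are powers of two (possibly 1). Let $|Q|\le2^\ell$, $10\le H\le\ell/10$ and $k\ge30\ell2^H$. Fix $t\in\mathbb Z^2$ with $|t_j-k\mu_j|\le k(q_j-1)/10$ for $j=1,2$. Given $40k$ independent uniform points of $Q$, one can find exactly $k$ of them with sum $t$ in time $O(k^82^{\ell/H})$, with probability $1-o(1)$ as $\ell\to\infty$.*

*Proof.* We use three disjoint groups of points.

*First group.* Take $k_1=3\ell2^H\le k/10$ pairs, and fix the coins of the algorithm of Lemma 3. Let $\mathcal A$ be the set of $y\in\mathbb Z^2$ for which this algorithm, run on the residue of $y$, returns a selection whose integer sum is $y$. Membership in $\mathcal A$ can be tested in time $O(k^22^{\ell/H})$.

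By Markov's inequality, with probability $1-o(1)$ the algorithm succeeds on at least half of all residues. In that case $|\mathcal A|\ge|Q|/2$. Tile $\mathbb Z^2$ by translates of $Q$. At most $k^2$ tiles contain a sum of $k_1$ points of $Q$. One of them, with center $c$, therefore contains at least $|Q|/(2k^2)$ elements of $\mathcal A$.

*Second group.* Take $32k$ points. Call $v$ a *corner point* if $|v_j-\mu_j|\ge q_j/4$ in each coordinate with $q_j\ge2$. Each sign pattern of $v-\mu$ in these coordinates is realized by a corner point with probability at least $1/16$. So with probability $1-o(1)$ there are $k$ corner points of each pattern.

Let $k_2=k-k_1-4$ and $x=t-c-(k_2+4)\mu$. If $q_j=1$ then $x_j=0$. Otherwise

$$|x_j|\le |t_j-k\mu_j|+|c_j-k_1\mu_j|\le kq_j/10+(k_1+1)q_j/2\le k_2q_j/4 .$$

Repeat the following $k_2$ times: pick an unused corner point $v$ such that the signs of $v-\mu$ agree with those of $x$, and subtract $v-\mu$ from $x$. While $|x_j|>q_j/2$, each step reduces $|x_j|$ by at least $q_j/4$. Afterwards $|x_j|$ stays at most $q_j/2$. The sum $s$ of the picked points thus satisfies $|(t-s-4\mu-c)_j|\le\lfloor q_j/2\rfloor$.

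*Third group.* Take four pools of $k$ points. We want one point from each pool such that $t-s-(v_1+\dots+v_4)\in\mathcal A$. We have

$$v_1+\dots+v_4-4\mu=v_1-(2\mu-v_2)+v_3-(2\mu-v_4),$$

and $2\mu-v$ is again uniform in $Q$. Apply Lemma 2 with $m=2$ to the vectors $t-s-4\mu-y$, where $y$ ranges over the elements of $\mathcal A$ in the chosen tile. The failure probability is $O(1/k)$.

The algorithm tries all tiles and all $k^4$ quadruples and runs the membership test each time. A positive test yields $k_1+k_2+4=k$ points with sum $t$. □

**Theorem 5.** *Assume (1) and $\rho\to\infty$. Then whp $\mathrm{OPT}=\lfloor\mathrm{LP}\rfloor$, and algorithm ExactFill, described below, finds a solution of this value in time $O(N)+R^{O(1/\log\rho)}$.*

*Proof.* Put

$$\xi=\rho^{-1/20},\qquad \ell=\lceil2\log R\rceil,\qquad H=\lfloor\tfrac1{100}\log\rho\rfloor,\qquad K=30\ell2^H .$$

For large $N$ we have $D\le N$, $\xi\ge N^{-1/20}$, $K\le N^{0.35}$ and $K^2=O(\rho^{1/50}\ln^2R)$. The algorithm computes the break solution and looks for a flip set $X$ with

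$$\sum_{i\in X}\sigma_iw_i=r,\qquad \sum_{i\in X}\sigma_id_i=d^*:=\lfloor\theta r\rfloor . \tag{3}$$

Such a solution is feasible and has profit $p(\bar x)+r+d^*=\lfloor\mathrm{LP}\rfloor$. If any step below fails, the algorithm reports failure. Whp $\xi R\le w_b\le R-3R/K$, and we assume this.

*Case 1: $d_b>0$.* Let $g=\lfloor1/\theta\rfloor$, so that $g\ge\xi N^2/2$. We use the coordinates $(d,y)$ with $y=w-gd$. In these coordinates the target in (3) is $(d^*,y^*)$, where $y^*=r-gd^*$ satisfies $0\le y^*\le g+D\le2g$.

For each of the $d_b$ possible values of $d^*$, at most $\xi g+1$ values of $r$ give $y^*<\xi g$. This event therefore has probability at most $\xi+D/w_b=o(1)$, and we assume $y^*\ge\xi g$.

Let $h$ be the power of two in $(d_b/2,d_b]$, and let $Y$ be the power of two in $(y^*/(2K),\,y^*/K]$. Put $k=\lfloor y^*/Y\rfloor$. Then $K\le k<2K$ and $N^{3/2}\le Y\le2g/K$. Define the regions

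$$P_{\rm in}=\{1\le d\le h,\ -Y\le y<0\},\qquad P_{\rm out}=\{1\le d\le h,\ D<y\le D+Y\}.$$

All their points have weights in $[R]$. Items in $P_{\rm in}$ have $w<gd\le d/\theta$, so they belong to $\bar x$. Items in $P_{\rm out}$ have $w>(g+1)d>d/\theta$, so they do not. Since $gd_b\ge\xi R/2$, the expected number of items in each region is

$$\frac{NhY}{(2D+1)R}\ \ge\ \frac{\xi^2\rho\ln^2R}{16K}\ =\ \omega(K).$$

Whp each region contains at least $40k$ items.

Remove from the knapsack the first $k$ items of $P_{\rm in}$, in input order. Let $(d',y')$ be their sum. To achieve (3), we must add items with sum $(d^*+d',\,y^*+y')$, and we use exactly $k$ items of $P_{\rm out}$. Translating $P_{\rm out}$ to the box with sides $h$ and $Y$ turns the target into

$$t=\big(d^*+d'-k,\ \ y^*+y'-k(D+1)\big).$$

By Chebyshev's inequality, whp

$$|d'-k(h+1)/2|\le k^{2/3}(h-1)\qquad\text{and}\qquad|y'+k(Y+1)/2|\le k^{2/3}Y.$$

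Moreover $0\le d^*\le d_b-1\le2(h-1)$, $\;0\le y^*-kY<Y$, and $D=o(Y)$. Hence $t$ satisfies the condition of Lemma 4. It is independent of the items in $P_{\rm out}$, so the lemma finds the required items whp.

*Case 2: $d_b=0$.* Let $k=K$, and let $Y$ be the power of two in $(R/2,R]$. Let $P_{\rm in}$ and $P_{\rm out}$ consist of the items with $d=0$ and $w\le Y$ whose tags precede and follow that of $b$, respectively. Whp the tag of $b$ lies in $[\xi,1-\xi]$, and then both sets have expected size $\omega(K)$.

Remove the first $k$ items of $P_{\rm in}$. Since $r\le2Y$, the capacity to be filled is whp $(1/2+o(1))kY$. Lemma 4, applied to the box with sides 1 and $Y$, fills it with $k$ items of $P_{\rm out}$.

*Case 3: $d_b<0$.* Negate all noises, reverse the tags, and replace $r$ by $w_b-r$. This negates every $\sigma_i$ with $i\ne b$ and yields the distribution of Case 1, up to distance $o(1)$. Case 1 then gives a set $X$ which, in terms of the original data, satisfies

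$$\sum_{i\in X}\sigma_iw_i=r-w_b,\qquad \sum_{i\in X}\sigma_id_i=\lfloor-\theta(w_b-r)\rfloor=d^*-d_b .$$

So $X\cup\{b\}$ satisfies (3).

*Running time.* All steps outside Lemma 4 take time $O(N)$ whp. The lemma takes time $O(N^{0.08}\ell^82^{\ell/H})$. If $\ell\le N^{1/20}$ then $\ell^8\le N^{0.4}$. Otherwise $H=O(\log\ell)$, and so $\ell^8\le2^{\ell/H}$. In both cases the time is $O(\sqrt N\,2^{2\ell/H})=O(N+2^{4\ell/H})$. □

**Corollary 6.** *Let $N^3\le R\le\exp(N^{1/3})$, let weights and capacity be drawn as before, and let $p_i=w_i+C$ for any $C\ge0$. Then whp an optimal solution is found in time $O(N)+R^{O(1/\log N)}$.*

*Proof.* Run Case 1 with $D=1$ and all $d_i$ set to 1. This only increases the expected number of items in the two regions, and $\rho\ge N^{1/3}/2$. The items are now sorted by weight, so $\bar x$ has the largest cardinality of any feasible solution. The output has the same cardinality and has weight exactly $B$. It is therefore optimal. □

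## 4 Instances with Large Noise

In this section we assume $D\ge N^{1/4}$. By (1), this holds whenever $\rho\to0$.

### 4.1 Properties of the core

Let now $\xi=\max\{\sqrt\delta,\,1/\ln L\}$, which tends to 0. Whp $w_b\ge\xi R$ and $|d_b|\ge\xi D$. We fix such a break item. Then $|\theta|\le\sqrt\delta=o(1)$. Put

$$R'=\min\{R,\,D/|\theta|\},\qquad \nu=\frac{2NR'}{(2D+1)R},\qquad \lambda_i=\nu\cdot\mathrm{loss}(i),$$

and let $\lambda(X)=\sum_{i\in X}\lambda_i$. The line $d=\theta w$ leaves the range of the items at weight $R'\ge w_b$, and $\nu$ is the number of items per unit of loss. We have

$$\frac{\xi N}{D+1}\le\nu\le\frac ND,\qquad \nu|\theta|\le\frac N{\xi R},\qquad \nu\le1+2\rho L^2. \tag{4}$$

For the last inequality, note that $\nu\le2\rho\ln^2R$, and that $\nu>1$ implies $D<N$ and hence $L\ge\ln R$.

The expected number of items $i\neq b$ with zero loss is at most $N/R$, so we ignore them. The points $(w,d)$ with $j-1<\nu|d-\theta w|\le j$ have *level* $j$. They form two *layers*, one on each side of the line.

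**Lemma 7.** *Every layer contains at most 2 items in expectation. Uniformly for $j\le L^2$, a layer of level $j$ has $(1+o(1))R'/\nu$ points, and hence $1/2+o(1)$ items in expectation. Its weights are at most $2R'$, and for a uniform point of the layer, $w/R'$ converges in distribution to the uniform distribution on $[0,1]$.*

*Proof.* A layer meets each row $d=\mathrm{const}$ in an interval of length $1/(\nu|\theta|)\to\infty$, truncated to $[R]$. We have $|\theta|R'\ge|d_b|\ge\xi D$, whereas $1+L^2/\nu=o(\xi D)$.

A layer meets at most $\min\{2D+1,\,|\theta|R+1/\nu+1\}\le(2+o(1))|\theta|R'$ rows. This gives the first claim. If $j\le L^2$, then $(1+o(1))|\theta|R'$ rows contain their whole interval and $o(|\theta|R')$ rows contain a proper part of it. The interval of row $d$ lies within distance $o(R')$ of $d/\theta$. The other claims follow. □

We count flip sets with the product measure familiar from random integer partitions [10]. We need the integrals

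$$\int_0^\infty\ln(1+e^{-x})\,dx=\int_0^\infty\frac{x\,dx}{1+e^x}=\frac{\pi^2}{12},\qquad\int_0^\infty\frac{dx}{1+e^x}=\ln2 .$$

Put $\tau=6L/\pi^2$ and $\Lambda=3L^2/\pi^2$, so that $\Lambda/\tau=L/2$. Let $Z=\prod_{i\ne b}(1+e^{-\lambda_i/\tau})$. Then whp

$$\ln Z=(\tfrac12+o(1))L,\qquad \sum_{i\ne b}\frac1{1+e^{\lambda_i/\tau}}=(\ln2+o(1))\,\tau. \tag{5}$$

Indeed, both quantities are sums over a Poisson process. By Lemma 7 their means are asymptotically Riemann sums and their variances are $O(L)$. Note also that at most $2Ze^{x/\tau}$ flip sets have $\lambda(X)\le x$, where the factor 2 accounts for the break item.

### 4.2 Integrality gap

One of our reductions needs the exact leading constant of the gap. We first show that cheap flip sets reach many different weights. We then use $o(L)$ further items to move one of these weights onto the capacity.

**Lemma 8.** *Assume (1) and $D\ge N^{1/4}$. Then whp $\nu\Gamma\le(1+o(1))\Lambda+22\nu$.*

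*Proof.* Fix $\varepsilon\in(0,1/4)$. Assign the items $i\ne b$ independently to three groups with probabilities $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$. The groups are independent Poisson processes.

*First group.* Let $j_i$ be the level of item $i$, and let $\tau'=(1+2\varepsilon)\tau$. Form a random set $X$ by including each item independently with probability $1/(1+e^{j_i/\tau'})$. Let $P(X)$ be the probability of $X$ given the levels.

The members of $X$ form a Poisson process. Computing means and variances by Lemma 7 shows that whp

$$\sum_{i\in X}j_i=\big((1-\varepsilon)(1+2\varepsilon)^2+o(1)\big)\Lambda,\qquad -\ln P(X)=\big((1-\varepsilon)(1+2\varepsilon)+o(1)\big)L .$$

The contribution of the levels up to $L^2$ to $S(X)$ has variance $O(LR'^2)$. Its mean is $o(LR')$, since the two layers of a level cancel asymptotically.

Call $X$ *good* if $\sum_{i\in X}j_i\le(1+3\varepsilon)\Lambda$, $\;P(X)\le e^{-L}$ and $|S(X)|\le\zeta LR'$. Here $\zeta\to0$ slowly enough that $X$ is good whp. A good set uses only levels up to $L^2$. By Markov's inequality, whp the good sets have total mass at least $1/2$ under $P$.

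Let $s=\lceil(D+1)/N\rceil$, so that $e^{-L}\le s/R'$. Condition on the layers of the items and draw $X$ and $X'$ independently from $P$. Say that they *collide* if both are good and $\lfloor S(X)/s\rfloor=\lfloor S(X')/s\rfloor$.

Collisions with $X=X'$ have probability at most $e^{-L}$. If $X\ne X'$, consider an item in their symmetric difference. It is uniform in its layer, and the layer has at most $1+1/\nu$ points of each weight. So for levels up to $L^2$, each weight has probability at most $2(1+\nu)/R'$. The total collision probability is therefore at most $5s(1+\nu)/R'$.

By Markov's inequality, whp the collision probability given the items is at most $s(1+\nu)L/(4R')$. By the Cauchy–Schwarz inequality, $\lfloor S(X)/s\rfloor$ then takes at least $R'/(s(1+\nu)L)$ values on good sets. Hence the set

$$\mathcal A=\{y\in\mathbb Z:\ 0\le y-S(X)<2s\text{ for some good }X\}$$

has at least $R'/((1+\nu)L)$ elements, all of absolute value $o(LR')$. Some interval $I$ of length $R'$, with center $c=o(LR')$, contains at least $R'/((1+\nu)L^2)$ of them.

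*Second group.* Whp there are $\Omega(L)$ items on each side of the line with level at most $L$ and weight in $[R'/2,R']$. Taking them one at a time from the appropriate side gives a set $X_2$ of $o(L)$ items with $|r-c-S(X_2)|\le R'$. It has $\lambda(X_2)=o(L^2)$.

*Third group.* Let $\eta=\lceil L/\nu\rceil$, and let $q\in[R'/3,R'/2]$ be an even integer. For each $w\in[q]$ there are exactly $\eta$ integers $d$ on each side of the line with $0<|d-\theta w|\le\eta$. All of them lie in $[-D,D]$, because $|\theta|q\le D/2$ and $\eta=o(D)$. So the items in these two strips have weights uniform in $[q]$.

Each strip contains $\Omega(\nu\eta)=\Omega(L+\nu)$ items whp. Split each strip into nine pools. Apply Lemma 2 with $m=9$ to

$$A=\{r-S(X_2)-y:\ y\in\mathcal A\cap I\}\subseteq[-9q/2,\,9q/2].$$

Since $q/|A|\le(1+\nu)L^2$, whp we obtain a set $X_3$ of 18 items with $S(X_3)\in A$.

For some good $X$, the flip set $X\cup X_2\cup X_3$ now has slack in $[0,2s)$. By (2),

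$$\nu\Gamma\le4s\nu+(1+3\varepsilon)\Lambda+o(L^2)+18\eta\nu .$$

We have $s\nu\le\nu+2$ and $\eta\nu\le\nu+L$. As $\varepsilon$ was arbitrary, the lemma follows. □

### 4.3 Running time

The *loss filter* of [12] enumerates flip sets in order of increasing loss. It stops when the loss exceeds the difference between LP and the best solution found so far. By (2), that solution is optimal.

**Theorem 9.** *Assume (1). If $\rho\to0$, then whp $\Gamma=(1+o(1))\Lambda/\nu$, which tends to infinity, and the loss filter takes time $(N/\delta)^{1+o(1)}$. For every $\rho$, an optimal solution can be found whp in time $O((N/\delta)^2)$.*

*Proof.* Let $\rho\to0$. By (4) we have $\nu=o(L^2)$, so $\Lambda/\nu\to\infty$, and Lemma 8 gives $\nu\Gamma\le(1+o(1))\Lambda$. By (5), the filter examines at most $2Ze^{\nu\Gamma/\tau}\le e^{(1+o(1))L}$ sets. After sorting the items by loss, a heap generates each set in time $O(L)$.

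Now fix $\varepsilon>0$. If $\nu\Gamma\le(1-\varepsilon)\Lambda$, then $r\in S(X)+[0,2\Lambda/\nu]$ for some $X$ with $\lambda(X)\le(1-\varepsilon)\Lambda$. By (4) and (5), the number of such values of $r$ is at most

$$e^{(1-\varepsilon/2+o(1))L}/\nu\ \le\ e^{-\varepsilon L/3}R/\xi\ =\ o(\xi R).$$

Given the items, $r$ is uniform among at least $\xi R$ values. This proves the lower bound on $\Gamma$.

For the last claim, $D>N$ implies $\rho\to0$. If $D\le N$, then $N/\delta\ge R/2$, and dynamic programming takes time $O(N^2R)=O((N/\delta)^2)$ whp. □

## 5 Lower Bounds

### 5.1 Hypotheses and result

The *cost* of a randomized algorithm is its running time divided by its success probability. In the following hypotheses, an algorithm may receive advice that depends only on the problem size. The length of the advice counts towards its running time.

- **(W)** There is $c>0$ such that the following holds for all large $\ell$ and all $k\ge2\ell$. Given uniform $a_1,\dots,a_k,t\in\mathbb Z_{2^\ell}$, finding a subset with sum $t$ has cost at least $2^{c\ell/\log(k/\ell)}$.
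- **(S)** There is $c>0$ such that the following holds for all large $k$. Given uniform $a_1,\dots,a_k\in\mathbb Z_{4^k}$ and the sum $t$ of a uniformly random subset, finding a subset with sum $t$ has cost at least $2^{ck}$.
- **(SIVP)** For every polynomial $\gamma$ there is $c>0$ such that, for all large $m$, approximating the shortest independent vectors problem within $\gamma(m)$ on all lattices of dimension $m$ takes time at least $2^{cm}$.

Hypothesis (W) says that the tradeoff of [17, 21, 24] is optimal up to a constant in the exponent. Hypothesis (S) is the exponential one-wayness of the subset sum function of [13] at density $1/2$. Hypothesis (SIVP) concerns only the worst case.

**Theorem 10.** *Assume (1). Suppose an algorithm runs in time $T\ge N$ and returns an optimal solution with probability at least $1/2$ over the instance and its coins.*

*(a) Under (W), $T\ge(N/\delta)^{\Omega(1/\log(2+\rho))}$.*

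*(b) Under (S), if $\rho\to0$, then $T\ge(N/\delta)^{\Omega(1)}$.*

*(c) Under (SIVP), if $D\ge N^{1/4}$ and $\rho\le L^{O(1)}$, then $T\ge(N/\delta)^{\Omega(1/\log L)}$.*

For $\rho\to\infty$ we have $R\le N/\delta\le R^2$, so (a) matches Theorem 5. For bounded $\rho$ it matches Theorem 9. When $\rho=(\ln R)^{\Theta(1)}$ and $D\ge N^{1/4}$, part (c) matches Theorem 5 under a worst-case assumption alone.

Since $T\ge N$, the theorem is trivial for $\delta>N^{-1000}$. We therefore assume $\delta\le N^{-1000}$, which gives $\ln(1/(\delta N^2))\ge0.99L$. For the same reason, it suffices to prove each bound for $TN^{O(1)}$ in place of $T$. This factor also covers the bit cost of the arithmetic. We call the algorithm the *solver*.

### 5.2 Embedding subset sum in the weights

The leading digits of a weight determine the loss of the item, and the trailing digits are absorbed by the slack. The digits in between have almost no effect on the loss, yet an optimal solution must match them. We place a subset sum instance in these digits.

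Let $u=D+1$ and $2\le M\le1/(\delta N^2)$, so that $uM\le R/N^2$. The *middle digit* of an integer $x$ is $\lfloor x/u\rfloor\bmod M$. Overwriting it leaves $x\bmod u$ and $\lfloor x/(uM)\rfloor$ unchanged.

A *frame* is a sample from the distribution of Lemma 1. The symbols $\bar x$, $\sigma_i$ and $\lambda_i$ will refer to the frame. Given a frame, numbers $a_i\in\mathbb Z_M$ for $i\neq b$, and $t\in\mathbb Z_M$, the procedure *Embed* works as follows.

1. Overwrite the middle digit of $w_i$ with $\sigma_ia_i$ for each $i\ne b$. Keep the noises.
2. Toss a coin $\chi\in\{0,1\}$, and overwrite the middle digit of $r$ with $t+\chi\lfloor w_b/u\rfloor$.
3. Set the capacity to the new weight of $\bar x$ plus the new $r$. Run the solver for $T$ steps.
4. Return the set $X$ of items $i\ne b$ on which its answer differs from $\bar x$.

We write $a(X)=\sum_{i\in X}a_i$.

**Lemma 11.** *Let the $a_i$ and $t$ be independent and uniform, given the frame. With probability at least $1/4-o(1)$, Embed returns a set $X$ such that*

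$$t-a(X)\equiv z\pmod M\quad\text{for some }|z|\le|X|+2,$$

*and such that, if $D\ge N^{1/4}$,*

$$\lambda(X)\le(1+o(1))\Lambda+22\nu\le44(1+\rho)L^2 .$$

*Proof.* Divide the integers into blocks on which $\lfloor x/(uM)\rfloor$ is constant. Whp the block of every weight lies inside $[R]$, and the block of $r$ lies inside $[0,w_b)$. On a block, resampling the middle digit preserves the uniform distribution.

If $\theta\ne0$, an item can change its position relative to $b$ only when $|w_i-d_i/\theta|\le uM$. The expected number of such items is at most $N(2uM+1)/R=o(1)$. If $\theta=0$, no item changes its position relative to $b$.

So the new instance is within distance $o(1)$ of our model, and whp it has break solution $\bar x$ and break item $b$. The frame and the new instance are jointly independent of $\chi$. With probability at least $1/4-o(1)$, the solver therefore returns an optimal solution with $x_b=\chi$.

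Whp the slack of every optimal solution is at most $u$. For $D\ge N^{1/4}$ this follows from (2), (4) and Lemma 8, which bound it by $O(1+L^2/\nu)=o(D)$. For $D<N^{1/4}$ we have $\rho\to\infty$, so Theorem 5 gives $\Gamma<1$ and the slack is at most 1.

In the new instance,

$$r=\sum_{i\in X}\sigma_iw_i+\chi w_b+\text{slack}.$$

Divide this equation by $u$, replace $r/u$ and each $w_i/u$ by their integer parts, and drop the slack. The error is at most $|X|+2$. Reducing modulo $M$ gives the congruence.

Finally, let $D\ge N^{1/4}$. In the new instance, (2) and Lemma 8 bound the scaled loss of $X$ by $(1+o(1))\Lambda+22\nu$. By (4), overwriting changes each $\lambda_i$ by at most $\nu|\theta|uM\le1/(\xi N)$. Whp there are at most $2N$ items, so the total change is $o(\Lambda)$. The last inequality of the lemma follows from (4). □

### 5.3 Proof of Theorem 10

*Part (a).* Let $\ell=\lfloor\log(1/(\delta N^2))\rfloor$ and $M=2^\ell$. Then $L\le\ell\le2L$.

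First let $D\ge N^{1/4}$. Put $\kappa=\kappa_0+\rho$ for a large constant $\kappa_0$. The items $i\ne b$ with $\lambda_i\le\kappa^2L$ form the *head*, and the remaining items $i\ne b$ form the *tail*. By Lemma 7, whp the head has at most $k=\lceil5\kappa^2L\rceil$ items.

We are given $k$ numbers and a target $t$ as in (W). Assign a different input number to each head item, and assign fresh uniform numbers to the tail. Next we guess the tail part of the solution. With $\tau_1=\kappa^{3/2}L$, form a set $Y$ by including each tail item with probability $1/(1+e^{\lambda_i/\tau_1})$. Draw $z$ uniformly from $\{-3N,\dots,3N\}$, and run Embed with target $t+a(Y)+z$.

This target is uniform and independent of everything else. So, given the frame, the output $X$ and the offset in Lemma 11 are independent of $(Y,z)$. If $Y$ equals the tail part of $X$ and $z$ equals the offset, then the head part of $X$ has sum $t$.

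The guess $Y$ is correct with probability at least

$$\exp\Big(-\lambda(X)/\tau_1-\sum_{i\in\text{tail}}e^{-\lambda_i/\tau_1}\Big).$$

On the event of Lemma 11 we have $\lambda(X)/\tau_1\le44L/\sqrt\kappa$. By Lemma 7, the sum has expectation $O(\tau_1e^{-\sqrt\kappa})$. For large $\kappa_0$ it therefore exceeds $L/\sqrt\kappa$ with probability at most $1/10$. So the reduction succeeds with probability $\Omega(e^{-45L/\sqrt\kappa}/N)$. Since $2\le k/\ell\le6\kappa^2$, hypothesis (W) gives

$$TN^{O(1)}\,e^{45L/\sqrt\kappa}\ \ge\ 2^{cL/\log(6\kappa^2)} .$$

If $\kappa_0$ is large enough in terms of $c$, this implies $TN^{O(1)}\ge e^{\Omega(L/\log\kappa)}$, as required.

If $D<N^{1/4}$, let the head consist of all items $i\ne b$, and take $k=2N$. The same reduction succeeds with probability $\Omega(1/N)$. It gives $TN^{O(1)}\ge e^{\Omega(L/\log N)}$, which suffices because $\rho\ge N^{1/12}/2$.

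*Part (b).* Let $k=\lfloor\frac12\log(1/(\delta N^2))\rfloor$ and $M=4^k$. Then $L/2\le k\le0.73L$ and $M\ge e^L/(4N^3)$. We only count successes on frames that satisfy (5).

Consider the following experiment. Form a set $I$ by including each item $i\ne b$ with probability $2/(1+e^{\lambda_i/\tau})\le1$. Let $X_0$ be a uniformly random subset of $I$. Then $X_0$ equals any given set $X$ with probability $e^{-\lambda(X)/\tau}/Z$. Draw uniform numbers $a_i$ and a uniform $z\in\{-3N,\dots,3N\}$, and run Embed with target $a(X_0)+z$.

A uniform target $t$ takes each value with probability $1/M$. So, given the frame, the probability that Embed returns $X_0$ is at least

$$\frac M{6N+1}\sum_X\frac{e^{-\lambda(X)/\tau}}Z\ \Pr_{a,t}\big[\text{Embed returns }X\text{ and }t-a(X)\in[-3N,3N]\bmod M\big].$$

Since $\nu=o(L^2)$, the sets in Lemma 11 have $\lambda(X)\le(1+o(1))\Lambda$. By (5) they satisfy $e^{-\lambda(X)/\tau}/Z\ge e^{-(1+o(1))L}$. Averaging over the frame, the experiment returns $X_0$ with probability at least $N^{-4}e^{-o(L)}$, which is at least $e^{-L/250-o(L)}$.

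By (5), the mean of $|I|$ lies between $0.84L$ and $0.85L$. A Chernoff bound gives $\Pr[|I|<k]\le e^{-L/150}$, which is negligible in comparison.

When $|I|\ge k$, we can simulate the experiment from an instance of (S). Assign its numbers to $k$ items of $I$, and let its hidden subset be the part of $X_0$ on these items. Draw all other numbers and the rest of $X_0$ ourselves. Then $a(X_0)$ is known, and recovering $X_0$ solves the instance. Hence $TN^{O(1)}e^{o(L)}\ge2^{ck}=e^{\Omega(L)}$.

*Part (c).* In the *short integer solution* problem one is given a uniform matrix $A\in\mathbb Z_q^{m\times m'}$. The task is to find a nonzero integer vector $x$ with $Ax\equiv0\pmod q$ and $\|x\|_2\le\beta$. We use the following theorem of Gentry, Peikert and Vaikuntanathan [11], which builds on [1, 20].

> Let $m'$ and $\beta$ be polynomially bounded in $m$, and let $q\ge\beta\cdot\omega(\sqrt{m\log m})$ be prime. Given an algorithm that solves this problem with non-negligible probability, a polynomial-time reduction approximates SIVP within $\beta\cdot\tilde O(\sqrt m)$ on every lattice of dimension $m$.

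Let $k=\lceil220(1+\rho)L^2\rceil=L^{O(1)}$, and let $q$ be a prime in $[kL^2,2kL^2]$. Put

$$m=\lfloor\log_q(1/(\delta N^2))\rfloor=\Theta(L/\log L),\qquad M=q^m,\qquad m'=1+k+m,\qquad\beta=2k\sqrt m .$$

These parameters satisfy the conditions of the theorem. With probability $1-O(1/q)$ the last $m$ columns of $A$ form an invertible matrix. Multiplying by its inverse gives $[A_0,A_1,\dots,A_k\mid I_m]$ with independent uniform columns $A_i$.

As in [18], we read each column as the base-$q$ digits of a number, least significant digit first. Column $A_0$ gives the target $t$. By Lemma 7, whp at most $k$ items $i\neq b$ have $\lambda_i\le44(1+\rho)L^2$. These items receive the numbers given by $A_1,A_2,\dots$, and all other items receive fresh uniform numbers.

By Lemma 11, with probability at least $1/4-o(1)$ Embed yields a set $X\subseteq[k]$ with $a(X)-t+z\equiv0\pmod{q^m}$ and $|z|\le k+2$. Define the carries

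$$c_1=z,\qquad c_{j+1}=\frac1q\Big(c_j+\sum_{i\in X}A_{ji}-A_{j0}\Big)\quad(1\le j\le m),$$

where $A_{ji}\in\{0,\dots,q-1\}$ is entry $j$ of $A_i$. The congruence shows that they are integers, and induction gives $|c_j|\le k+2$. Thus $(-1,\mathbf 1_X,c_1,\dots,c_m)$ is a nonzero solution of norm at most $\beta$.

We obtain a polynomial-factor approximation of SIVP in dimension $m$ in time $TN^{O(1)}$. Hypothesis (SIVP) gives $TN^{O(1)}\ge2^{\Omega(m)}=e^{\Omega(L/\log L)}$. This completes the proof of Theorem 10. □
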